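# A Sharp Noise Threshold for the Value of Exploration in Bayes-Optimal Active Learning of Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes-optimal active learning (BAL) of a Gaussian process balances learning an unknown length-scale against collecting high-entropy observations. This paper asks when there is anything to balance in the model on which BAL was tested: a noisy squared exponential process on a one-dimensional grid. The answer is a sharp threshold. Let $m(\ell)\sim2\sqrt{2\pi}\,\ell e^{-\pi^2\ell^2/2}$ be the depth of the first negative lobe of a Jacobi theta function. If the noise-to-signal ratio is at most $m(\ell)$ for every candidate length-scale $\ell$, one explicit fixed design is within a constant of BAL for every grid size and budget. For almost every other set of two or more candidates, there are budgets at which BAL beats every fixed design by an amount linear in the grid size. We also show that, with suitable candidates, any positive noise produces a linear gain at any irrational sampling fraction.

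## 1. Introduction

Active sensing with a *Gaussian process* (GP) selects locations whose measurements have the largest joint entropy (Shewry & Wynn, 1987). When the covariance is known, the locations can be fixed in advance. When it is unknown, early measurements can inform later choices. Hoang et al. (2014) treat this as a Bayesian sequential decision problem and approximate its optimal policy, at a cost exponential in the budget. Their simulated benchmark is a squared exponential GP on a one-dimensional grid, with known noise and unknown length-scale.

Planning of this kind can pay substantially only if different length-scales call for different designs. On a line it is not obvious that they do, since spreading the locations evenly looks sensible at every length-scale.

*When does the Bayes-optimal policy gain more than a constant over the best fixed design?*

The closest result is due to Krause & Guestrin (2007). They bound the value of a sequential policy by that of an oracle that knows the parameters, plus the entropy of the parameters. This leaves open how far the oracle is from a single design. For a known exponential covariance without noise, equal spacing maximizes entropy (Baldi Antognini & Zagoraiou, 2010), and Markov covariances admit exact dynamic programs (Al-Thani & Lee, 2021; Fampa & Lee, 2026). For the squared exponential covariance, Karvonen et al. (2021) optimize the determinant of a truncated kernel. To our knowledge, neither a budget-independent upper bound nor an unbounded lower bound on the gain was known for this covariance.

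We prove both and locate the boundary between them. It is a critical noise level at which two zeros of the spectral density leave the real axis (Section 3.2). Below it the gain is bounded (Section 3.3). Above it the gain is linear at suitable dense budgets, outside a null set of length-scales (Section 3.4). Linear gains also occur at arbitrarily sparse budgets (Section 3.5). The benchmark parameters of Hoang et al. (2014) lie on the linear side (Section 4).

Several tools are borrowed. Below the threshold we combine a determinant inequality of Lam et al. (2007) with the averaging argument for regular sequences of Hajek (1985); see also Hubbard (1978). The change from monotone to oscillating decay at the threshold is an instance of the crossover described by Fisher & Widom (1969). For sparse budgets we use the sigma-delta sequences of Daubechies & DeVore (2003).

## 2. Gaussian Processes on a Grid

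Let $\mathcal X=\{0,\dots,n-1\}$. Given a length-scale $\ell$, the measurements $Z_x$, $x\in\mathbb Z$, are centered Gaussian with covariance
$$\Sigma_{xy}=q^{(x-y)^2}+\nu\delta_{xy},\qquad q\triangleq e^{-1/(2\ell^2)}.$$
The signal variance is normalized to 1, and the noise-to-signal ratio $\nu\ge0$ is known. A set used as a subscript denotes a principal submatrix. A *design* is a set $\mathcal A\subseteq\mathcal X$ of size $N$. Its entropy and its *loss* under $\ell$ are
$$H_\ell(\mathcal A)\triangleq\tfrac12\log\det(2\pi e\Sigma_{\mathcal A}),\qquad L_\ell(\mathcal A)\triangleq\max_{\mathcal A'}H_\ell(\mathcal A')-H_\ell(\mathcal A),$$
where the maximum is over designs.

The spectral density is the restriction to $|z|=1$ of $\phi(z)\triangleq\nu+\vartheta(z)$, where, by Jacobi's triple product,
$$\vartheta(z)\triangleq\sum_{d\in\mathbb Z}q^{d^2}z^d=\prod_{j\ge1}(1-q^{2j})(1+q^{2j-1}z)(1+q^{2j-1}/z).\tag{1}$$
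Poisson summation gives
$$\vartheta(e^{i\omega})=\sqrt{2\pi}\,\ell\sum_{j\in\mathbb Z}e^{-\ell^2(\omega-2\pi j)^2/2}.\tag{2}$$
The variance of one measurement given any others lies between the minimum and maximum of the spectral density, both of which are positive. Hence finite sets $\mathcal B,\mathcal B'\subset\mathbb Z$ of equal size satisfy
$$|H_\ell(\mathcal B)-H_\ell(\mathcal B')|\le C_\ell\,|\mathcal B\setminus\mathcal B'|,\tag{3}$$
with $C_\ell$ depending only on $\ell$ and $\nu$.

## 3. The Value of Exploration

### 3.1. Problem Formulation

The length-scale is drawn from a prior $b$ with finite support $\Lambda$. A policy $\pi$ selects $N$ distinct locations in $\mathcal X$, each as a function of the earlier measurements. Its value is the joint entropy $\mathbb H[Z_\pi]$ with $\ell$ marginalized out. The BAL policy attains $V^*\triangleq\max_\pi\mathbb H[Z_\pi]$. We study the *gain*
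$$G(n,N)\triangleq V^*-\max_{\mathcal A}\mathbb H[Z_{\mathcal A}].$$

**Lemma 1.** *Every design satisfies*
$$V^*-\mathbb H[Z_{\mathcal A}]\le\sum_{\ell}b(\ell)L_\ell(\mathcal A)+\mathbb H[\ell\mid Z_{\mathcal A}].$$
*For fixed $b$ and $N\ge\sqrt n$, we have $G(n,N)=\min_{\mathcal A}\sum_\ell b(\ell)L_\ell(\mathcal A)+o(n)$.*

The inequality is essentially Theorem 1 of Krause & Guestrin (2007). Appendix A.1 proves both statements. It remains to decide whether one design can have small loss for all candidates.

### 3.2. The Critical Noise Level

By (1), the function $y\mapsto\vartheta(-y)$ on $[1,\infty)$ changes sign at $q^{-1},q^{-3},\dots$

**Definition 1 (Critical Noise).**
$$m(\ell)\triangleq\max_{q^{-1}\le y\le q^{-3}}\big(-\vartheta(-y)\big).$$
*For $\nu>0$, the critical length-scale $\ell_c$ is the solution of $m(\ell_c)=\nu$. For $\nu=0$, put $\ell_c=\infty$.*

**Lemma 2.**

*(a) The function $m$ is continuous and strictly decreasing from $\infty$ to $0$, and $q^{-1}\vartheta(-1)\le m(\ell)\le q^{-2}\vartheta(-1)$.*

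*(b) If $\ell\le\ell_c$, then $\phi(z)=c\prod_{j\ge1}(1+\beta_jz)(1+\beta_j/z)$ with $c>0$, $0<\beta_j<1$ and $\sum_j\beta_j<\infty$.*

*(c) If $\ell>\ell_c$, the zeros of $\phi$ of least modulus outside the unit circle are two simple zeros $Re^{\pm i\theta}$ with $0<\theta<\pi$. Both $R$ and $\theta$ are real analytic in $\ell\in(\ell_c,\infty)$, and $\theta$ is not constant.*

The proof is in Appendix A.2. By (a) and (2), $m(\ell)\sim2\sqrt{2\pi}\,\ell e^{-\pi^2\ell^2/2}$ as $\ell\to\infty$. So $\ell_c\sim\pi^{-1}\sqrt{2\log(1/\nu)}$ as $\nu\to0$.

### 3.3. Bounded Gain below the Threshold

Define the *even design* $\mathcal E\triangleq\{\lfloor an/N\rfloor:0\le a<N\}$.

**Lemma 3.** *If $\ell\le\ell_c$, then $L_\ell(\mathcal E)\le\zeta(3)\ell^4/2$ for all $1\le N\le n$.*

Appendix A.3 gives the proof. Lemmas 1 and 3 yield the first half of the dichotomy.

**Theorem 1.** *If $\max\Lambda\le\ell_c$, then for all $1\le N\le n$,*
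$$G(n,N)\le V^*-\mathbb H[Z_{\mathcal E}]\le\log|\Lambda|+0.61\sum_\ell b(\ell)\,\ell^4.$$

*Remark.* When $\nu=0$, this covers every finite candidate set. Without noise, planning therefore never gains more than a constant.

### 3.4. Linear Gain above the Threshold

To show that $\ell_c$ is sharp, we consider budgets that leave a fraction $1/g$ of the grid unobserved. The unobserved locations interact through the precision matrix. Let $\Omega_d$ be the $d$-th Fourier coefficient of $1/\phi$, and put
$$r(d)\triangleq\Omega_d/\Omega_0,\qquad p(d)\triangleq r(d)^2,\qquad\tau_g\triangleq\sum_{d\ge2g}p(d).$$
Two unobserved locations at a large distance $d$ cost about $p(d)/2$ nats (Lemma 8). Equal gaps are favored where $p$ is convex, and unequal gaps where it is concave.

**Definition 2.** *Let $\mathcal S$ be an infinite set of integers $g\ge2$. Asymptotic notation refers to $g\to\infty$ in $\mathcal S$.*

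*The set is* pinning *for $\ell$ if there are $\mu_g\ge0$ and $s_g>0$ with $p(g)=O(s_g)$, $\tau_g=o(s_g)$ and*
$$p(d)\ge p(g)-\mu_g(d-g)+s_g\quad\text{for all }d\ge1,\ d\ne g.\tag{4}$$

*It is* splitting *for $\ell$ if $p(g)>0$, $\tau_g=o(p(g))$ and, for a fixed $\eta>0$,*
$$p(g-1)+p(g+1)\le2(1-\eta)p(g).$$

Call a pair $(\ell_1,\ell_2)$ *conflicting* if infinitely many integers $g$ have the following property. There is $c>0$ such that, for $n=gk$, $N=(g-1)k$ and all large $k$, every design has $L_{\ell_1}+L_{\ell_2}\ge cn$.

**Lemma 4.** *If one set is pinning for $\ell_1$ and splitting for $\ell_2$, then $(\ell_1,\ell_2)$ is conflicting.*

**Lemma 5.**

*(a) If $\ell\le\ell_c$, the set of all sufficiently large integers is pinning.*

*(b) Almost every $\ell>\ell_c$ has a pinning set.*

*(c) If $\ell>\ell_c$ and $\{g\theta:g\in\mathcal S\}$ is dense modulo $\pi$, then $\mathcal S$ has a splitting subset.*

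*(d) If $\ell>\ell_c$, $R\le2$ and $\theta\ne\pi/2$, then $\ell$ has a splitting set.*

These are proved in Appendices A.4 and A.5. They lead to our main result, proved in Appendix A.6.

**Theorem 2.** *Let $\nu>0$.*

*(a) Outside a countable set of values of $\ell_2$, every pair with $\ell_1\le\ell_c<\ell_2$ is conflicting.*

*(b) Almost every pair with $\ell_1>0$ and $\ell_2>\ell_c$ is conflicting.*

*If $\Lambda$ contains a conflicting pair, then for infinitely many $g$, $G(gk,(g-1)k)=\Theta(k)$ as $k\to\infty$.*

**Corollary 1.** *Fix $\nu\ge0$ and a size $|\Lambda|\ge2$. For Lebesgue-almost every candidate set $\Lambda$ and every prior with support $\Lambda$,*
$$\sup_{n,N}G(n,N)<\infty\iff\nu\le m(\max\Lambda).$$
*When this condition fails, the gain is linear in $n$ along some fixed sampling fraction.*

### 3.5. Sparse Budgets

The budgets in Theorem 2 are dense because these reveal the threshold. Linear gains are not confined to them.

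**Lemma 6.** *Let $\nu>0$, let $\rho\in(0,1)$ be irrational, and let $N=\lfloor\rho n\rfloor$. There are arbitrarily large $\ell$ with $\liminf_nL_\ell(\mathcal E)/n>0$.*

The proof is in Appendix A.7. The lemma does not by itself exclude some other design that serves all length-scales. Analytic continuation in $\ell$ excludes it (Appendix A.8).

**Theorem 3.** *For every $\nu>0$ and every irrational $\rho\in(0,1)$, there is a finite set $\Lambda$ such that $G(n,\lfloor\rho n\rfloor)=\Theta(n)$ for every prior with support $\Lambda$.*

## 4. The Benchmark and Discussion

The simulated phenomenon of Hoang et al. (2014) has $\nu=(0.25/10)^2=1/1600$ and $\Lambda=\{1,6,9,12,15,18,21\}$. The exceptional set in Theorem 2 does not affect it.

**Proposition 1.** *For $\nu=1/1600$, we have $1.3<\ell_c<1.5$, and the pair $(1,6)$ is conflicting.*

See Appendix A.9. With these parameters the gain is unbounded as the grid grows, and it becomes bounded if the noise is removed. The trade-off in this model is thus created by the noise.

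The lower bounds are asymptotic and their constants can be small, so they do not predict the gain at $n=100$. They concern the entropy objective that BAL optimizes, and say nothing directly about prediction error. We have not decided the exceptional length-scales in Theorem 2, nor found the threshold at a prescribed sampling fraction.

## 5. Conclusion

For squared exponential GPs on a grid, a single inequality, $\nu\le m(\max\Lambda)$, generically decides whether Bayes-optimal exploration has bounded value. When it holds, the even design comes within a constant of the optimum without planning. When it fails, the candidates require incompatible designs at some budgets, and learning the length-scale is worth a positive number of nats per observation.

## A. Proofs of Main Results

### A.1. Proof of Lemma 1

Given $\ell$ and the history, the next measurement is Gaussian with variance equal to a ratio of successive determinants. These ratios telescope. So a policy that ends with the set $\mathcal A_\pi$ has value
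$$\mathbb H[Z_\pi]=\sum_\ell b(\ell)\,\mathbb E_\ell[H_\ell(\mathcal A_\pi)]+I(\ell;Z_\pi).$$
Since $0\le I(\ell;Z_\pi)\le\mathbb H[\ell]$, the inequality follows, and with it the upper bound on $G$.

For the lower bound, observe the first $M=\lceil\sqrt n\rceil$ locations. Select the candidate whose $q$ is closest to the empirical lag-one covariance. That statistic has mean $q$ and variance $O(1/M)$, so the selection is correct with probability $1-o(1)$. Then observe $N-M$ new locations from an optimal design for the selected candidate.

By (3), the loss is $O(M)$ after a correct selection and $O(n)$ otherwise. Hence $V^*\ge\sum_\ell b(\ell)\max H_\ell-o(n)$. On the other hand, $\mathbb H[Z_{\mathcal A}]\le\sum_\ell b(\ell)H_\ell(\mathcal A)+\log|\Lambda|$. □

### A.2. Proof of Lemma 2

Put $w=-(z+1/z)$ and $w_j=q^{2j-1}+q^{1-2j}>2$. By (1),
$$\vartheta(z)=F(w)\triangleq F(0)\prod_{j\ge1}(1-w/w_j),\qquad F(0)>0,$$
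and $F$ is entire of order zero. The function $F'/F=\sum_j(w-w_j)^{-1}$ has nonzero imaginary part off the real axis and negative derivative on it. So the zeros of $F'$ are real and simple, with one zero $c_j$ in each interval $(w_j,w_{j+1})$ and no others. Write $F(c_j)=(-1)^jm_j$, so that $m_1=m(\ell)$.

Shifting the summation index in (1) gives
$$\vartheta(-y/q^2)=-(y/q)\,\vartheta(-y).\tag{5}$$
Thus $m_{j+1}\ge q^{-2j}m_j$, and the $m_j$ increase strictly to infinity.

**(a)** By (5), $m$ is the maximum of $(y/q)\vartheta(-y)$ over $q\le y\le1/q$. On this interval $0\le\vartheta(-y)\le\vartheta(-1)$, because $F$ decreases on $[2,w_1]$. This gives both bounds, and the limits follow from (1) and (2).

With $t=1/(2\ell^2)$, the function $\Theta(x,t)=\vartheta(-e^x)$ satisfies $\partial_t\Theta=-\partial_x^2\Theta$. Its minimum on the first negative lobe is nondegenerate. Hence $m$ is differentiable in $t$, with derivative equal to the value of $\partial_x^2\Theta$ at that minimum, which is positive.

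**(b)** On the circle $|w|=c_{2i}$ we have $|F(w)|\ge m_{2i}>\nu$. By Rouché's theorem, $F+\nu$ has exactly $2i$ zeros inside it. Each interval $[w_{2j-1},w_{2j}]$ with $j\le i$ contains two of them, counted with multiplicity, because $m_{2j-1}\ge\nu$. So all zeros are real and exceed 2.

Write the zeros as $\beta_j+1/\beta_j$ with $0<\beta_j<1$. Their locations give $\sum_j\beta_j<\infty$. The claim follows from Hadamard's factorization theorem and
$$1-\frac{w}{\beta+1/\beta}=\frac{(1+\beta z)(1+\beta/z)}{1+\beta^2}.$$

**(c)** By (1), $|\vartheta(ye^{i\alpha})|$ is strictly decreasing in $\alpha\in[0,\pi]$ for every $y>0$.

Let $u=y+1/y$, with $y>1$, be the smallest real zero of $F+\nu$. Since $\nu>m_1$, it lies in $(w_j,c_j]$ for some $j\ge3$, and its multiplicity is at most two. The circle $|z|=y$ maps to an ellipse enclosing $w_1,\dots,w_j$. On this ellipse $|F|\ge\nu$, with equality only at $u$.

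For $0\le\nu'<\nu$, Rouché's theorem gives $j$ zeros of $F+\nu'$ inside the ellipse. Letting $\nu'\uparrow\nu$ gives at least three zeros of $F+\nu$ in the closed region, hence at least one in its interior. Interior zeros are nonreal by the choice of $u$, and they are simple because $F'$ has only real zeros.

A nonreal $w$ corresponds to a nonreal $z$ off the unit circle. So the zeros of $\phi$ of least modulus $R>1$ are nonreal and simple. By the monotonicity of $|\vartheta|$ on circles, they form a single conjugate pair.

The implicit function theorem and Rouché's theorem show that this pair depends analytically on $\ell$. As $\ell\downarrow\ell_c$, Hurwitz's theorem and (b) show that it stays bounded and accumulates only on the negative axis. Thus $\theta\to\pi$, while $\theta<\pi$ throughout. □

### A.3. Proof of Lemma 3

Fix a design $\mathcal A$, and let $\mathcal A^{(K)}=\bigcup_{i=0}^{K-1}(\mathcal A+in)$.

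*Comparing long repetitions.* Enumerate $\mathcal A+n\mathbb Z$ increasingly as $(x_a)$, with $x_0=\min\mathcal A$. Apply Lemma 7 to the $N$ windows $(x_{a+i})_{a=0}^{KN-1}$, $0\le i<N$. Their sum has entries $na+e$ for an integer $e$, so the rounded vectors have entries $\lfloor(na+e+i)/N\rfloor$.

Rounding $e+i$ down to a multiple of $\gcd(n,N)$ does not change these entries. By Bézout's identity, each rounded vector is then a translate of $(\lfloor n(a+a_i)/N\rfloor)_{a=0}^{KN-1}$ for some $0\le a_i<N$.

Thus each window differs from $\mathcal A^{(K)}$ by at most $N$ exchanges. Each rounded vector, after translation, differs from $\mathcal E^{(K)}$ by at most $N$ exchanges. By (3) and subadditivity of entropy,
$$H_\ell(\mathcal A^{(K)})\le H_\ell(\mathcal E^{(K)})+2C_\ell N\le KH_\ell(\mathcal E)+2C_\ell N.\tag{6}$$

*Bounding the dependence between copies.* The quantity $KH_\ell(\mathcal A)-H_\ell(\mathcal A^{(K)})$ is the Kullback–Leibler divergence of the joint law of the $K$ blocks from the product of their marginals. Each block arises from the noise-free field on $\mathcal X+in$ by discarding coordinates and adding independent noise. By data processing, the divergence is at most $\frac12(K\log D_n-\log D_{Kn})$, where the Vandermonde formula gives
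$$D_n\triangleq\det\big(q^{(x-y)^2}\big)_{x,y=0}^{n-1}=\prod_{j=1}^{n-1}(1-q^{2j})^{n-j}.$$
Since $(Kn-j)_+-K(n-j)_+\le Kj$, the divergence is at most
$$-\frac K2\sum_{j\ge1}j\log(1-q^{2j})=\frac K2\sum_{i\ge1}\frac1{4i\sinh^2\!\big(i/(2\ell^2)\big)}\le\frac K2\zeta(3)\ell^4.$$
Add this bound to (6), divide by $K$, and let $K\to\infty$. □

### A.4. Proof of Lemma 4

We use the notation of Lemma 8, with subscripts 1 and 2 for the two length-scales. Let $n=gk$. The complement $\mathcal T$ of a design has $k$ points.

Test $\ell_1$ on a complement with all gaps equal to $g$, and $\ell_2$ on one with gaps $g-1,g+1,g-1,\dots$ Both fit in $\mathcal X$. By Lemma 8(c) and Definition 2, every large $g\in\mathcal S$ satisfies, for all $k$,
$$\min U_1\le k\big(p_1(g)+\eta s_g/4\big),\qquad\min U_2\le k(1-3\eta/4)\,p_2(g).$$
Fix such a $g$.

Let $\mathcal T$ have gaps $d_1,\dots,d_{k-1}$, of which $k'$ differ from $g$. Note that $\sum_a(d_a-g)<g$. If $k'\ge\eta k/2$, then Lemma 8(b) and (4) give
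$$U_1(\mathcal T)\ge(k-1)p_1(g)-\mu_gg+\eta ks_g/2.$$
Otherwise, Lemma 8(b) gives $U_2(\mathcal T)\ge(k-1-\eta k/2)\,p_2(g)$.

In either case, one of $U_1,U_2$ exceeds its minimum by at least $\frac{\eta k}4\min\{s_g,p_2(g)\}-O(1)$ as $k\to\infty$. Lemma 8(a) completes the proof. □

### A.5. Proof of Lemma 5

**(a)** By Lemma 2(b), $1/\phi(-z)$ is a product of geometric series in $z$ and $1/z$ with positive coefficients. So $p(d)>0$ for all $d$. Its nearest singularity outside the unit circle is a single pole, of finite order, at $1/\max_j\beta_j$. Hence $p(d+1)/p(d)\to\gamma\triangleq\max_j\beta_j^2\in(0,1)$, and $\tau_g=o(p(g))$.

Choose $0<\gamma_1<\gamma<\gamma_2<1$ with $1-\gamma_1<1/\gamma_2-1$, and write these last two numbers as $\bar\mu-\bar s$ and $\bar\mu+\bar s$. The sequence $p(d)/\gamma_2^d$ is positive and eventually decreases to zero. So for large $g$ and all admissible $j\ge1$,
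$$\frac{p(g+j)}{p(g)}\ge\gamma_1^j\ge1-(\bar\mu-\bar s)j,\qquad\frac{p(g-j)}{p(g)}\ge\gamma_2^{-j}\ge1+(\bar\mu+\bar s)j.$$
Take $\mu_g=\bar\mu p(g)$ and $s_g=\bar sp(g)$.

For the remaining parts, let $\ell>\ell_c$. Move the contour in $\Omega_d=\frac1{2\pi i}\oint z^{-d-1}\phi(z)^{-1}dz$ past the two zeros of Lemma 2(c). This gives
$$r(d)=aR^{-d}\big(\cos(d\theta+\psi)+O(e^{-\delta d})\big),\tag{7}$$
where $a,\delta>0$ and $\psi$ is locally analytic in $\ell$.

**(b)** Each $\Omega_d$ is analytic in $\ell>0$ and nonzero for $\ell\le\ell_c$. So outside a countable set of $\ell$, all $p(d)$ are positive.

On a compact interval where $d\theta/d\ell\ne0$, the set of $\ell$ with $|\cos(d\theta+\psi)|\le d^{-2}$ has measure $O(d^{-2})$. Countably many such intervals cover almost all of $(\ell_c,\infty)$. By the Borel–Cantelli lemma and (7), almost every $\ell$ therefore has $p(d)\ge R^{-3d}$ for all large $d$. Fix an $\ell$ with both properties.

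The positive sequence $p(d)R^d$ tends to zero, so it reaches a new minimum at infinitely many indices $h$. At each of them,
$$p(h-j)\ge p(h)\big(1+(R-1)j\big)\quad\text{for }1\le j<h.$$
Put
$$\mu_0=(R-1)p(h)/3,\qquad J=\lceil3/(R-1)\rceil,\qquad s=\mu_0/(J+1)^2.$$
For $\mu\in[\mu_0,2\mu_0]$, let $f_\mu(d)=p(d)+\mu(d-h)$. Then $f_\mu(d)\ge f_\mu(h)+\mu_0$ whenever $d<h$ or $d>h+J$.

For distinct integers $d,d'\in[h,h+J]$, the inequality $|f_\mu(d)-f_\mu(d')|<s$ holds on an interval of $\mu$ of length at most $2s$. These intervals have total length at most $J(J+1)s<\mu_0$. Choose $\mu$ outside all of them, and let $g\in[h,h+J]$ minimize $f_\mu$.

Then (4) holds with $\mu_g=\mu$ and $s_g=s$. Also $p(g)\le p(h)=O(s)$ and $\tau_g=O(R^{-4h})=o(s)$. These $g$ form a pinning set.

**(c)** Put $\xi=Re^{-i\theta}-R^{-1}e^{i\theta}$, so that $|\xi|^2=(R-1/R)^2+4\sin^2\theta$. Squaring (7) and using $2\cos^2\alpha=1+\operatorname{Re}e^{2i\alpha}$ gives
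$$p(g-1)+p(g+1)-2p(g)=a^2R^{-2g}\Big[\big(\operatorname{Re}\,\xi e^{i(g\theta+\psi)}\big)^2-2\sin^2\theta+o(1)\Big].$$
Suppose that
$$\big(\operatorname{Re}\,\xi e^{i(g\theta+\psi)}\big)^2\le\tfrac74\sin^2\theta\tag{8}$$
for infinitely many $g$. For the large ones, the second difference is at most $-cR^{-2g}$ for some $c>0$. This forces $p(g)\ge cR^{-2g}/2$. Since $p(g)=O(R^{-2g})$ and $\tau_g=O(R^{-4g})$, these $g$ form a splitting set. Density modulo $\pi$ gives (8) for infinitely many $g\in\mathcal S$.

**(d)** By (c), we may assume that $\theta/\pi$ is rational, with reduced denominator $Q\ge3$. Modulo $\pi$, the phases $g\theta+\psi$ cycle through $Q$ equally spaced values. So the left side of (8) is infinitely often at most $|\xi|^2\sin^2\frac\pi{2Q}$. Now (8) follows from
$$|\xi|^2\le\tfrac94+4\sin^2\theta,\qquad\sin^2\tfrac\pi{2Q}\le\tfrac14,\qquad3\sin^2\tfrac\pi{2Q}\le\sin^2\tfrac\pi Q\le\sin^2\theta.\quad\square$$

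### A.6. Proof of Theorem 2

**(a)** Since $\theta$ is analytic and nonconstant, $\theta(\ell_2)/\pi$ is irrational outside a countable set. Apply Lemma 5(a), Lemma 5(c) and Lemma 4.

**(b)** By Lemma 5(a,b), almost every $\ell_1$ has a pinning set $\mathcal S$, and infinite subsets of $\mathcal S$ are also pinning. Weyl (1916) proved that, for any distinct integers $g_i$, the sequence $(g_ix)$ is equidistributed modulo 1 for almost every $x$. The preimage of a null set under a nonconstant analytic function is null. So for almost every $\ell_2>\ell_c$, Lemma 5(c) gives a splitting subset of $\mathcal S$, and Lemma 4 applies.

The losses are continuous in the length-scales, so the set of conflicting pairs is Borel. Fubini's theorem now gives (b).

The final assertion follows from Lemma 1, with (3) supplying the upper bound. Corollary 1 follows by combining (b) with Theorem 1. □

### A.7. Proof of Lemma 6

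Take $\ell\ge1$. The positive constants $c_i$ depend only on $\rho$ and $\nu$. Terms $O(1)$ may also depend on $\ell$, but not on $n$ or the design. For a design $\mathcal A$, put $u=1_{\mathcal A}-\rho$ on $\mathcal X$ and
$$Q(\mathcal A)\triangleq\sum_{x,y\in\mathcal X}u_xu_ye^{-(x-y)^2/\ell^2}.$$

*Step 1: Reduction to $Q$.* Let $C$ be the circulant matrix $C_{xy}=\sum_jq^{(x-y+jn)^2}$. Its eigenvalues are values of $\vartheta$ on the unit circle, so they lie in $(0,4\ell]$. Its entries differ from $q^{(x-y)^2}$ by a total of $O(1)$. Since $\nu>0$, replacing the kernel by $C$ changes each $H_\ell(\mathcal A)$ by $O(1)$.

Let $W=C(\nu I+\rho C)^{-1}$ and $Y=W^{1/2}\operatorname{diag}(u)W^{1/2}$. Then
$$\nu^{n-N}\det(\nu I+C_{\mathcal A})=\det(\nu I+\rho C)\det(I+Y).$$
The trace $\operatorname{tr}Y=W_{00}(N-\rho n)$ does not depend on $\mathcal A$. Up to a term independent of $\mathcal A$, we therefore have
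$$2H_\ell(\mathcal A)=-D(\mathcal A)+O(1),\qquad D(\mathcal A)\triangleq\operatorname{tr}\big(Y-\log(I+Y)\big).$$

From $-\rho W\preceq Y\preceq(1-\rho)W$, the spectrum of $I+Y$ lies in $[\nu/(\nu+4\ell),1/\rho]$. Taylor's theorem gives $c_1\operatorname{tr}Y^2\le D\le c_2\ell^2\operatorname{tr}Y^2$.

In an eigenbasis of $C$, we have $\operatorname{tr}Y^2=\sum_{i,j}W_iW_j|\operatorname{diag}(u)_{ij}|^2$. The eigenvalues $W_i$ of $W$ lie between $1/(\nu+4\ell)$ and $1/\nu$ times the corresponding eigenvalues of $C$. Also $\operatorname{tr}[(C\operatorname{diag}(u))^2]=Q(\mathcal A)+O(1)$. Hence
$$c_3\ell^{-2}Q(\mathcal A)-O(1)\le D(\mathcal A)\le c_4\ell^2Q(\mathcal A)+O(1).\tag{9}$$

*Step 2: A design with small $Q$.* Daubechies & DeVore (2003) construct stable one-bit quantizers of every order. For a constant input and order five, their result gives a sequence $e_x\in\{0,1\}$ and a bounded sequence $v$ with $e_x-\rho=(\nabla^5v)_x$ for $x\ge0$. Here $\nabla$ is the backward difference.

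The first $n$ terms contain $\rho n+O(1)$ ones, so changing $O(1)$ of them gives a design $\mathcal A$. Its vector $u$ agrees with $\nabla^5(v1_{\mathcal X})$ except for bounded changes at $O(1)$ sites.

The quadratic form $Q$ has symbol
$$\sigma(\omega)=\sqrt\pi\,\ell\sum_je^{-\ell^2(\omega-2\pi j)^2/4}.$$
Since $|1-e^{i\omega}|\le|\omega-2\pi j|$ for every $j$, we have $|1-e^{i\omega}|^{10}\sigma(\omega)\le c_5\ell^{-9}$. Parseval's identity and (9) give $D(\mathcal A)\le c_6\ell^{-7}n+O(1)$.

*Step 3: The even design.* Let $\rho_n=N/n$. A location $x$ belongs to $\mathcal E$ exactly when the fractional part of $-x\rho_n$ is below $\rho_n$. Since $\rho$ is irrational, the reduced denominator of $\rho_n$ tends to infinity, and these fractional parts become uniformly distributed.

With $\chi=1_{[0,\rho)}-\rho$ on $\mathbb R/\mathbb Z$, the lag-$d$ autocorrelation of $u$ thus converges to $\int\chi(t)\chi(t-d\rho)\,dt$. Expanding $\chi$ in a Fourier series gives
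$$\lim_n\frac{Q(\mathcal E)}n=\sum_{h\ne0}\frac{\sin^2(\pi h\rho)}{\pi^2h^2}\,\sigma(2\pi h\rho).$$
All terms are nonnegative. By Dirichlet's theorem, infinitely many $h\ge1$ satisfy $\operatorname{dist}(h\rho,\mathbb Z)\le1/h$. For such an $h$, take $\ell=1/\operatorname{dist}(h\rho,\mathbb Z)\ge h$. The $h$-th term is then at least $c_7\ell^{-3}$, and (9) gives $\liminf_nD(\mathcal E)/n\ge c_8\ell^{-5}$.

Therefore $\liminf_n2L_\ell(\mathcal E)/n\ge c_8\ell^{-5}-c_6\ell^{-7}$, which is positive for large $h$. □

### A.8. Proof of Theorem 3

Take $\ell_*$ from Lemma 6 and distinct $\ell_1,\ell_2,\dots\in[\ell_c/2,\ell_c]$. Put $\Lambda_j=\{\ell_*,\ell_1,\dots,\ell_j\}$. By Lemma 1 and (3), it suffices to find $j$ with
$$\liminf_n\frac1n\min_{\mathcal A}\max_{\ell\in\Lambda_j}L_\ell(\mathcal A)>0.$$
Suppose there is none. Then there are grid sizes $n_j\to\infty$ and designs $\mathcal A_j$ with $L_\ell(\mathcal A_j)\le n_j/j$ for all $\ell\in\Lambda_j$. Let $\mathcal E_j$ be the corresponding even designs. With $t=1/(2\ell^2)$, define
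$$f_j(t)=\frac{H_\ell(\mathcal A_j)-H_\ell(\mathcal E_j)}{n_j}=\frac{L_\ell(\mathcal E_j)-L_\ell(\mathcal A_j)}{n_j}.$$

Each $t_0>0$ is the center of a complex disc on which $\sum_d|e^{-td^2}-e^{-t_0d^2}|\le\nu/2$. On this disc, all finite principal submatrices of $\Sigma$ have uniformly bounded norm and Hermitian part at least $(\nu/2)I$. Write their log-determinants as traces of principal logarithms. This extends the $f_j$ to a locally bounded family of analytic functions on a connected neighborhood of $(0,\infty)$.

By Montel's theorem, a subsequence converges to an analytic function $f$. By Lemma 3, $f$ vanishes at every point $1/(2\ell_i^2)$. These points accumulate inside the domain, so $f\equiv0$. But Lemma 6 gives $f(1/(2\ell_*^2))>0$, a contradiction. □

### A.9. Proof of Proposition 1

Lemma 2(a) and (2) give $m(1.3)>1.5\times10^{-3}$ and $m(1.5)<2\times10^{-4}$, which locates $\ell_c$. By Lemmas 4 and 5(a,d), it remains to show that $R\le2$ and $\theta\ne\pi/2$ for $\ell=6$.

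Put $\kappa=6\sqrt{2\pi}$, and consider the rectangle $0\le\operatorname{Re}\omega\le\pi/2$, $|\operatorname{Im}\omega|\le\log2$. On it, (2) shows that $\phi(e^{i\omega})$ differs from $\nu+\kappa e^{-18\omega^2}$ by less than $e^{-300}$.

Substitute $\omega=\sqrt{(\log(\kappa/\nu)+i\pi+v)/18}$. Since $10<\log(\kappa/\nu)<10.2$, the disc $|v|\le1$ maps into the rectangle. The main term becomes $\nu(1-e^{-v})$, which vanishes at $v=0$ and has modulus above $\nu/4$ on $|v|=1$. By Rouché's theorem, $\phi(e^{i\omega})$ has a zero in the rectangle. As $\phi(z)=\phi(1/z)$, it follows that $R\le2$.

On the side $\operatorname{Re}\omega=\pi/2$, we have $|\kappa e^{-18\omega^2}|<e^{-30}$. So $\phi(e^{i\omega})$ does not vanish there, and $\theta\ne\pi/2$. □

## B. Proofs of Auxiliary Results

**Lemma 7.** *Let $\ell\le\ell_c$. Let $x^0,\dots,x^{N-1}$ be strictly increasing integer vectors of equal length, identified with sets, and let $s$ be their sum. With coordinatewise rounding,*
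$$\sum_{i=0}^{N-1}H_\ell(x^i)\le\sum_{i=0}^{N-1}H_\ell\big(\lfloor(s+i)/N\rfloor\big).$$

*Proof.* We use Corollary 14 of Lam et al. (2007). Write $S_{\lambda/\mu}$ for a skew Schur function. For skew shapes $\lambda^i/\mu^i$ with $\lambda=\sum_i\lambda^i$ and $\mu=\sum_i\mu^i$, it states that
$$\prod_{i=0}^{N-1}S_{\lfloor(\lambda+i)/N\rfloor/\lfloor(\mu+i)/N\rfloor}-\prod_{i=0}^{N-1}S_{\lambda^i/\mu^i}$$
is a nonnegative combination of Schur functions.

Truncate the product in Lemma 2(b) after $J$ factors. The result is a positive multiple of $z^{-J}\prod_{j=1}^{2J}(1+\gamma_jz)$, where the $\gamma_j$ are the numbers $\beta_1^{\pm1},\dots,\beta_J^{\pm1}$. Specialize the complete symmetric functions by $\sum_dh_dz^d=\prod_j(1+\gamma_jz)$. This sends each Schur function to the Schur polynomial of the conjugate shape evaluated at $\gamma$, which is nonnegative. The truncated covariance has entries proportional to $h_{x-y+J}$.

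After a common translation, assume that all coordinates are nonnegative. List each vector $x$ in decreasing order, and put $\mu_a=x_a+a$ and $\lambda_a=\mu_a+J$. The Jacobi–Trudi identity gives $S_{\lambda/\mu}=\det(h_{x_a-x_b+J})_{a,b}$. Averaging and rounding commute with these integer shifts. So the cited result gives the product form of the inequality for the truncated covariance. Let $J\to\infty$ and take logarithms. □

**Lemma 8.** *For $\mathcal T\subseteq\mathcal X$ of size $k=n-N$ with consecutive gaps $d_a$, put $\Gamma_{\mathcal T}=(r(x-y))_{x,y\in\mathcal T}$ and $U(\mathcal T)=-\log\det\Gamma_{\mathcal T}$.*

*(a) Uniformly in $\mathcal T$, $2L_\ell(\mathcal X\setminus\mathcal T)=U(\mathcal T)-\min U+o(n)$, where the minimum is over subsets of $\mathcal X$ of size $k$.*

*(b) $U(\mathcal T)\ge\sum_ap(d_a)$.*

*(c) Suppose that all gaps are at least $g-1$, that nonconsecutive points are at least $2g$ apart, and that $\varepsilon_g\triangleq2\sum_{d\ge g-1}|r(d)|<1$. Then*
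$$U(\mathcal T)\le(1-\varepsilon_g)^{-2}\Big(\sum_ap(d_a)+k\tau_g\Big).$$
*Moreover, $\varepsilon_g\to0$ as $g\to\infty$.*

*Proof.* (a) Let $P=\Sigma_{\mathcal X}^{-1}$ and $P'=(\Omega_{x-y})_{x,y\in\mathcal X}$. Jacobi's complementary minor identity gives $\det\Sigma_{\mathcal X\setminus\mathcal T}=\det\Sigma_{\mathcal X}\det P_{\mathcal T}$. The matrix $P'$ is a compression of the inverse of the bi-infinite matrix $\Sigma$, so $P\preceq P'$. Principal submatrices and Schur complements preserve this order. Hence
$$1\le\frac{\det P'_{\mathcal T}}{\det P_{\mathcal T}}\le\frac{\det P'}{\det P}=\det P'\det\Sigma_{\mathcal X}=e^{o(n)}.$$
The last step is Szegő's limit theorem for the symbols $1/\phi$ and $\phi$.

(b) Write $\det\Gamma_{\mathcal T}$ as a product of successive conditional variances. Conditioning only on the preceding point can only increase each factor. So $\det\Gamma_{\mathcal T}\le\prod_a(1-p(d_a))$.

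(c) The matrix $B=\Gamma_{\mathcal T}-I$ has trace zero and norm at most $\varepsilon_g$. Taylor's theorem gives $U\le\frac12(1-\varepsilon_g)^{-2}\operatorname{tr}B^2$. Also
$$\tfrac12\operatorname{tr}B^2=\sum_{x<y\text{ in }\mathcal T}p(y-x)\le\sum_ap(d_a)+k\tau_g.$$
Finally, $r$ decays exponentially because $1/\phi$ is analytic near the unit circle. □
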